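# The Call Complexity of Inference-Time Amplification Without a Local Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a weak reasoning model be amplified over many steps when nothing evaluates those steps? We determine the cost in the valid-state model of Sunkaraneni et al. (2026). The proposer takes a sound step with probability at least $\alpha$ from each of at most $S$ valid states, and behaves arbitrarily elsewhere. The orchestrator can revisit and recognize states, and either has a final-answer verifier or is promised a unique answer. For fixed $\alpha\le1/2$, the worst-case exponential rate of best-of-$N$ cannot be improved, even on families where $S$ is linear in the horizon. For fixed $\alpha\in(1/2,1)$, the optimal number of calls is

$$S^{\,r/(r-1)\pm o(1)},\qquad r=\lceil 1/(1-\alpha)\rceil-1,$$

however many invalid states exist. The exponent is a step function of coverage, with values $2,\frac32,\frac43,\ldots$. The same exponents govern finite models of evidence attached to individual states: a number of calls polynomial in $S$ suffices exactly when any two plausible sets of sound actions overlap. Our general protocol solves NP search problems between calls. For $\alpha>1/2$ we also give a near-linear-time protocol when each step has boundedly many valid states, and a protocol with time quasi-polynomial in $S$ when errors are irreversible and a final verifier is available.

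## 1 Introduction

A model that takes a good step 60% of the time may almost never complete a hundred good steps in a row. The usual remedy is to sample several candidates at each step and let a judge choose. This paper asks:

> *Is a judge of intermediate steps necessary for amplification? If not, what does it cost to do without one?*

Sunkaraneni et al. (2026) distinguish two resources. *Coverage* says that sound steps are proposed. *Local identifiability* says that a critic or comparator can tell them from unsound ones. They prove that the two together give long-horizon amplification, and that even very high coverage does not produce a local judge. This leaves open whether amplification itself needs one.

The standard judge-free methods suggest that it does. Stepwise voting works when the correct next state is unique. But if three correct successors have probability $0.2$ each and one wrong successor has probability $0.4$, voting selects the wrong one. Following every frequent successor avoids this mistake, but can take exponentially many calls, since wrong states have successors too.

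We show that coverage above one half is enough when valid states are few. The reason is that two majorities overlap. Any two consistent accounts of which states are valid share a successor at every state they share, so they share a whole path. An orchestrator can therefore adopt a mostly wrong account, explore it, and still discover a new valid state. This can happen only as many times as there are valid states.

The relevant parameter is thus the number $S$ of valid states. It can be small when correct solutions merge. With $w$ valid states at each of $L$ steps, $S$ is about $wL$, while the number of correct trajectories can be exponential in $L$.

**Contributions.** We assume that states can be revisited and tested for equality. Unless stated otherwise, each result holds both with a final verifier and with a unique answer and no verifier.

(i) **We determine the optimal call exponent at every fixed coverage.** Above one half, we give a protocol and a lower bound with matching exponents in $S$. At or below one half, the exponential rate of best-of-$N$ is optimal.

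| Coverage $\alpha$ | Worst-case number of calls |
|---|---|
| $(0,\frac12]$ | $\Omega(\alpha^{-(1-\eta)L})$ with $S=O_{\alpha,\eta}(L)$, for each $\eta>0$ |
| $(\frac12,\frac23]$ | $S^{2\pm o(1)}$ |
| $(\frac23,\frac34]$ | $S^{3/2\pm o(1)}$ |
| $(1-\frac1r,\,1-\frac1{r+1}]$, $r\ge2$ | $S^{r/(r-1)\pm o(1)}$ |

(ii) **We find the condition that replaces local identifiability.** For any finite model of evidence about the successors of one state, a single integer, the *overlap number*, determines the cost. Polynomially many calls in $S$ suffice if and only if it is at least two.

(iii) **We bound running time in two cases.** For fixed coverage above one half, bounded width permits near-linear time in $L$. Irreversible errors and a final verifier permit quasi-polynomial time in $S$. Polynomial running time in general remains open.

## 2 Related Work

**Amplification with judges.** Chen et al. (2024) prove scaling laws for tournaments with a better-than-chance comparator. Sunkaraneni et al. (2026) compose critic and comparator guarantees along a trajectory. Rohatgi et al. (2025) and Golowich et al. (2026) analyze backtracking and particle filtering with approximate process verifiers, and Balcan et al. (2026) amplify weak generators with a learned verifier. These guarantees rely on an evaluator of candidates. Our main protocol evaluates no intermediate state.

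**Voting and search without a judge.** Self-consistency votes over final answers (Wang et al., 2023). Meyerson et al. (2025) vote at every step and obtain $O(L\log L)$ cost when one correct step dominates. Voting can fail when correct probability is split among answers (Vaidya et al., 2026) or when errors are consistent (Pushkin and Abbe, 2026). He et al. (2026) analyze likelihood-guided beam search, and Goldreich (2019) studies error reduction for one-shot algorithms with few likely outputs. We allow a wrong successor to be the most probable one at every valid state.

**Certificates and intersecting families.** Our quadratic upper bound adapts the certificate argument of Blum and Impagliazzo (1987) and Tardos (1989). The link between threshold gates and $r$-wise intersection, which underlies Lemma 1, is known (Cohen et al., 2013; Kozachinskiy and Podolskii, 2020). Those works construct circuits, whereas we must explore an unknown one. Proposition 1 borrows Shannon's (1956) zero-error feedback code. Theorem 4 uses the classical fact that intersecting families of small sets have bounded kernels (Erdős and Lovász, 1975; Tuza, 1985).

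**Query lower bounds.** For $r=2$, our hard instances are versions of AND–OR trees (Saks and Wigderson, 1986). Our marked states are in the spirit of sabotage complexity (Ben-David and Kothari, 2018). To our knowledge, the exponent $r/(r-1)$ for this search problem and the nested construction attaining it are new.

## 3 Judge-Free Search over Valid States

We use the framework of Sunkaraneni et al. (2026), identifying an action with the state it produces and a finished solution with its output.

**Definition 1 (Valid-state system).** There is a countable set of states with an initial state $s_0$. Some states, not including $s_0$, are recognizably *final*; these are the possible outputs. A hidden set $V\ni s_0$ of *valid* states carries a hidden rank $d:V\to\{0,\ldots,L\}$, which vanishes exactly on its final states. Every valid final state is a correct output. A successor $c$ of a valid nonfinal state $s$ is *sound* if $c\in V$ and $d(c)<d(s)$. We call $L$ the *horizon*.

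A proposer call at a nonfinal state $s$ returns an independent sample from a distribution $P(\cdot\mid s)$.

**Assumption 1 (Coverage).** At every valid nonfinal state, a proposal is sound with probability at least $\alpha$.

**Assumption 2 (Number of valid states).** $|V|\le S$.

Nothing is assumed about invalid states. There may be infinitely many, and the proposer may be as consistent on them as on valid ones.

**Orchestrators.** An orchestrator is a randomized adaptive algorithm that knows $\alpha$, $S$ and $L$. It can test states for equality and call the proposer at any nonfinal state. There are two modes:

- In the *verified* mode, it may also call a verifier that accepts exactly the correct outputs.
- In the *unverified* mode, there is no verifier and $V$ contains exactly one final state.

Both kinds of calls count toward the cost. Our lower bounds grant a verifier and a unique answer together, so they apply to both modes. Logarithms are natural unless a base is shown.

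## 4 Coverage and Overlap

With a verifier, best-of-$N$ succeeds with constant probability in $O(L\alpha^{-L})$ calls. For coverage up to one half, its exponential rate is optimal.

**Proposition 1 (Coverage at most one half).** *Fix $\alpha\in(0,1/2]$ and $\eta\in(0,1)$. There is a constant $C$ with the following property. For every $L\ge C$, there is a distribution over systems with coverage $\alpha$, horizon at most $L$, at most $CL$ valid states and one correct output, on which any orchestrator making at most $t$ verifier calls succeeds with probability at most*

$$C(t+1)\,\alpha^{(1-\eta)L}.$$

*This holds for any number of proposer calls.*

Now suppose that $\alpha>1-1/r$ for an integer $r\ge2$. To *inspect* a nonfinal state, draw $m$ proposals $c_1,\ldots,c_m$. Call a subset of $[m]$ *plausible* if it has more than $(1-1/r)m$ elements. Each plausible set omits fewer than $m/r$ indices, so any $r$ of them have a common index.

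A state is *seen* if it is $s_0$ or was returned by an inspection. It is *open* if it is seen, nonfinal and uninspected.

**Definition 2 (Explanation).** An *explanation* is a set $H\ni s_0$ of at most $S$ seen states that admits a linear order with the following property. Every inspected $s\in H$ has a plausible set whose successors all lie in $H$ and come after $s$. In the unverified mode, $H$ must also contain at most one final state.

**Lemma 1 (Overlap).** *Any $r$ explanations, not necessarily distinct, have a common state that is open or final.*

**Overlap search.** Let $\rho=S^{1/(r-1)}$ and $B=\lceil8\rho(S+\log(2/\delta))\rceil$. Perform $2B$ rounds of the following steps.

1. Choose any explanation $H_1$, and fail if none exists. Its final states form this round's *ballot*. Let $A$ be its set of open states.
2. While some explanation $H$ shares no final state with $H_1$ and satisfies $|A\cap H|<|A|/\rho$, replace $A$ by $A\cap H$.
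3. If $A$ is nonempty, inspect a uniformly random member of $A$.

In the unverified mode, return the state that appears on the most ballots. In the verified mode, test each distinct state on the ballots and return an accepted one.

**Theorem 1 (Amplification from coverage).** *Let $r\ge2$, $\gamma=\alpha-(1-1/r)>0$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, in either mode, overlap search with $m=\lceil\log(2S/\delta)/(2\gamma^2)\rceil$ returns a correct output with probability at least $1-\delta$. It makes*

$$O\!\left(\gamma^{-2}\,S^{1/(r-1)}\Big(S+\log\frac1\delta\Big)\log\frac S\delta\right)$$

*calls.*

Each round either votes for a valid output or has probability at least $1/\rho$ of inspecting a new valid state. The orchestrator does not need to know which case occurred.

The proposer in Theorem 1 may itself be a committee, rerun independently at each call. The end-to-end bound of Sunkaraneni et al. asks for local error at most $\delta/L$, which a judge with systematic mistakes may never reach. When $S$ is polynomial, any fixed local error below one half suffices for polynomially many calls.

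## 5 Optimal Call Exponents

The exponent in Theorem 1 improves only when $\alpha$ crosses one of the values $\frac23,\frac34,\frac45,\ldots$. The next result shows that these jumps are inherent.

**Theorem 2 (Matching lower bound).** *Fix $r\ge2$, $\alpha\le r/(r+1)$ and $\eta>0$. For all large $S$, an orchestrator that succeeds with probability at least $2/3$ under Assumptions 1 and 2 needs at least $S^{r/(r-1)-\eta}$ calls in the worst case. This holds even with a verifier, one correct output and horizon $O(\log^rS)$. For $r=2$, it needs $\Omega(S^2/\log^4S)$ calls.*

A fork with two successors, only one of them valid, would make search hard but is ruled out by high coverage. The proof builds a network that satisfies coverage and looks like such a fork until many calls have been spent on it. It starts from a state with $r+1$ successors, at most one of them invalid, and removes exits one at a time. Each stage uses the networks of the previous stage to conceal its own routing.

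**Corollary 1 (The staircase).** *Fix $\alpha\in(1/2,1)$ and let $r=\lceil1/(1-\alpha)\rceil-1$. In either mode, the least worst-case number of calls that gives success probability $2/3$ under Assumptions 1 and 2 is $S^{r/(r-1)\pm o(1)}$.*

Indeed, this $r$ satisfies $1-1/r<\alpha\le r/(r+1)$, so both theorems apply.

## 6 Local Evidence and Overlap Numbers

Overlap search uses only one property of majorities, namely that they intersect. It therefore extends to other evidence about the successors of a state.

**Definition 3 (Evidence model).** An *evidence model* $\mathcal E$ is a nonempty finite collection of set families. Each $\mathcal F\in\mathcal E$ is a nonempty family of nonempty subsets of some $[m]$, called its plausible sets. Inspecting a nonfinal state costs one call and returns a family $\mathcal F\in\mathcal E$ and successors $c_1,\ldots,c_m$, possibly with repeats. Repeating an inspection gives the same answer. At a valid state, some plausible set indexes only sound successors.

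The *overlap number* $r(\mathcal E)$ is the supremum of the integers $r$ such that, in each family of $\mathcal E$, any $r$ members have a common element.

**Theorem 3 (Classification of local evidence).** *Fix an evidence model with overlap number $r$, and replace proposer calls by its inspections. Under Assumption 2, in either mode and for success probability $2/3$:*

1. *If $r=\infty$, then $L$ calls suffice.*
2. *If $2\le r<\infty$, the optimal number of calls is $S^{r/(r-1)\pm o(1)}$.*
3. *If $r=1$, then $\Omega(2^L)$ calls are necessary, even when $S=L+1$.*

Local identifiability leads to the first case. With high probability, repeated comparisons give a tournament in which every sound candidate beats every unsound one. The nonempty sets that beat their complements are nested, so they have a common element.

The example that Sunkaraneni et al. use to separate coverage from identifiability has $M$ actions, all sound except an unknown one. Its overlap number is $M-1$. For $M\ge3$, a task with this structure at every step can therefore be amplified, at optimal cost $S^{(M-1)/(M-2)\pm o(1)}$.

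Overlap can also hold when sound candidates are rare. If the plausible sets are the lines of a projective plane of order $p$, then against a uniformly random line every candidate is sound with probability about $1/p$. The overlap number is nevertheless two.

## 7 Running Time

Overlap search solves at most $r$ NP search problems per round. These involve only the recorded samples, but we do not know how to solve them efficiently. Two further assumptions each lead to a faster protocol.

For the first, regard a valid final state as its own sound successor. Let $V_t$ be the set of states reachable from $s_0$ by $t$ sound steps of positive probability. The *width* of the system is $\max_t|V_t|$.

**Theorem 4 (Bounded width).** *Suppose Assumption 1 holds with $\alpha=1/2+\gamma>1/2$ and the width is at most a known $w$. Let $m=\lceil\log(wL/\delta)/(2\gamma^2)\rceil$. In either mode, there is a protocol that never backtracks, retains at most $w2^{2w-1}$ states between steps, and succeeds with probability at least $1-\delta$. It makes $O(w4^wmL)$ calls and performs $L(m4^w)^{O(w)}$ other operations.*

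For fixed $w$, $\gamma$ and $\delta$, this is $O(L\log L)$ calls and $L\operatorname{polylog}L$ time. The order of cost of stepwise majority voting thus extends from one correct state per step to any bounded number.

For the second, call errors *irreversible* if $P(V\mid s)=0$ at every invalid nonfinal state $s$. This holds when "valid" means that a correct completion exists.

**Theorem 5 (Irreversible errors).** *Fix $\alpha>1/2$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, with irreversible errors and a final verifier, a correct output can be found with probability at least $1-\delta$ using $\exp(O(\log^2S))$ calls and $\exp(O(\log^3S))$ other operations.*

## 8 Discussion and Limitations

Above coverage one half, a local judge saves calls but is not required for polynomial cost in $S$. At or below one half, some further evidence is needed in the worst case. The results also give state representation a role: discarding irrelevant history lets correct trajectories merge, which reduces $S$.

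The assumptions restrict where this applies. If states are full transcripts, $S$ will usually be exponential. Coverage must hold at every valid state for one fixed proposer or mixture, and the orchestrator must be able to return to earlier states. Theorem 3 does not cover judges that compare successors of different states. We report no experiments.

Two questions remain open. One is whether polynomial running time is possible under Assumptions 1 and 2 alone when $\alpha>1/2$. The other is the optimal exponent for irreversible errors. Theorem 1 applies there, but the instances of Theorem 2 contain invalid states that lead back to valid ones.

## Appendix A: Proofs

### A.1 Coverage and Overlap

#### Proof of Proposition 1

Set $n_0=1$ and $n_{i+1}=\lfloor n_i/\alpha\rfloor$, so that $n_i/n_{i+1}\ge\alpha$. Since $\alpha\le1/2$, we have $n_{i+1}\ge2n_i$, and hence

$$n_{i+1}\ge\frac{n_i}{\alpha}\Big(1-\frac\alpha{n_i}\Big)\ge\frac{n_i}\alpha\,(1-2^{-i-1}).$$

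As $\prod_{i\ge1}(1-2^{-i})>1/4$, this gives $n_\ell\ge\alpha^{-\ell}/4$. Fix $\ell\ge1$ large enough that $n_\ell\ge\alpha^{-(1-\eta)\ell}$, and put $b=\lfloor L/\ell\rfloor$.

The proposer writes a word in $[n_\ell]^b$, spending $\ell$ steps on each letter. For each letter it starts from the set $[n_\ell]$ and repeatedly replaces its current set, of size $n_{i+1}$, by a uniformly random subset of size $n_i$. On reaching a singleton, it appends that letter. A state records the word so far and the current set. Complete words are final.

The correct output is a uniformly random word $y$. The valid states are $y$ itself and the states whose word is a prefix of $y$ and whose set contains the next letter of $y$. The rank is the number of remaining steps. Coverage is at least $\min_i n_i/n_{i+1}\ge\alpha$, and $|V|\le b2^{n_\ell}+1=O(L)$.

The proposer does not depend on $y$. Run the orchestrator with a verifier that always rejects. It submits or returns at most $t+1$ words, independently of $y$. The real run agrees with this one until $y$ is submitted, so it succeeds only if $y$ is among those words. This has probability at most

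$$(t+1)\,n_\ell^{-b}\le(t+1)\,\alpha^{(1-\eta)(L-\ell)}.\qquad\square$$

#### Proof of Lemma 1

All $r$ explanations contain $s_0$. Let $s$ be their last common state in the order of the first explanation. Suppose $s$ is inspected. Each explanation supplies a plausible set at $s$, and these $r$ sets share an index. The corresponding successor is common to all the explanations and comes after $s$ in the first, a contradiction. So $s$ is open or final. $\square$

#### Proof of Theorem 1

No state is inspected twice, so we may draw the $m$ samples of every state in advance. By Hoeffding's inequality, a given valid nonfinal state has at most $(1-1/r)m$ sound samples with probability at most $e^{-2\gamma^2m}\le\delta/(2S)$. Thus, with probability at least $1-\delta/2$,

$$\text{every valid nonfinal state has a plausible set indexing only sound successors.}\tag{1}$$

Fix samples satisfying (1). At all times, the set $V^*$ of seen valid states is then an explanation, ordered by decreasing rank.

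**Step 2 makes at most $r-2$ replacements.** Suppose it makes $r-1$, using explanations $H_2,\ldots,H_r$. The resulting set $A$ has size less than $S/\rho^{r-1}=1$, so it is empty. By Lemma 1, the explanations $H_1,\ldots,H_r$ share an open or final state. That state is not final, because $H_1$ and $H_2$ share no final state. It therefore lies in $A$, a contradiction.

**A round that misses the answer makes progress.** Call a round *bad* if its ballot contains no valid state. In a bad round, $V^*$ shares no final state with $H_1$. When Step 2 ends, $A$ consists of the open states common to $H_1,\ldots,H_j$ for some $j\le r-1$. Lemma 1, applied to these explanations and $V^*$, shows that $A$ is nonempty. Since Step 2 has ended, $|A\cap V^*|\ge|A|/\rho$. Conditional on the past, Step 3 therefore inspects a new valid state with probability at least $1/\rho$.

**Few rounds are bad.** At most $S$ valid states can be inspected. Hence the probability of $B$ or more bad rounds is at most $\mathbb P(\mathrm{Bin}(B,1/\rho)\le S)$. This binomial has mean $\mu\ge8(S+\log(2/\delta))$, so $S\le\mu/2$. The Chernoff bound makes the probability at most $e^{-\mu/8}\le\delta/2$.

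Otherwise, more than half of the $2B$ ballots contain a valid output. In the verified mode, this output is accepted. In the unverified mode, the valid output is unique and each ballot has at most one entry, so it wins the vote.

There are at most $2Bm$ proposer calls. Each verified state was returned by one of them, so the total number of calls is at most $4Bm$. $\square$

### A.2 Optimal Call Exponents

Fix $r\ge2$ and put $\theta=1-1/r$. In our instances, every nonfinal state has a *gate*, which is a list of $r+1$ successors with repeats allowed. The proposer returns a uniformly random entry. Coverage $r/(r+1)$ holds if every valid nonfinal state has at least $r$ sound entries.

We strengthen the orchestrator by letting one call *read* a whole gate. A *reader* is a randomized adaptive procedure that reads each gate at most once. We take it to be defined on every possible sequence of answers.

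**Definition 4 (Switch).** For $2\le k\le r+1$, a *$k$-switch* has a fixed finite set of internal states, one of which is its *entrance*. It also has exits $b_1,\ldots,b_k$ and a hidden random *seed*. The seed and a *setting* $j\in[k]$ determine the gate of every internal state, whose entries are internal states or exits. The seed alone determines a set of *marked* internal states. Gates of unmarked states do not depend on the setting.

- A *route avoiding $b_l$* is a set $W$ of internal states, containing the entrance, such that the gate of each state in $W$ has at least $r$ entries in $W\cup\{b_i:i\ne l\}$.
- The switch has *$l$-size* at most $z$ if, for every seed and every setting $j\ne l$, there is a route avoiding $b_l$ with at most $z$ states. Its *size* is the largest of its $l$-sizes.
- Its *depth* is the largest number of internal states on a directed path, over all seeds and settings. All our switches are acyclic.
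- It has *hardness* $T$ if every reader, stopped as soon as it reads a marked state, satisfies
$$\mathbb E[\text{number of reads}]\ge T\cdot\mathbb P(\text{it reads a marked state}).$$

The setting does not affect which states such a stopped reader reads.

**Lemma 2 (Independent copies).** *Take independent copies of a switch of hardness $T$, with fixed settings. Give a reader side information independent of their seeds, and tell it whether each state it reads is marked. If it makes $\tau$ reads and finds a mark in $N$ different copies, then $\mathbb E\tau\ge T\,\mathbb EN$.*

*Proof.* Fix one copy. Treat the other seeds and the side information as the reader's own randomness, and stop at the first mark in this copy. The expected number of reads in the copy is at least $T$ times the probability of finding a mark there. Sum over the copies. $\square$

**Lemma 3 (Combining switches).** *Let $2\le k\le r$, $i\in[k]$ and $q=2^h$ with $h\ge1$. Let $X$ be a $k$-switch with hardness $T$ and $l$-sizes $z_l$. Let $Y$ be a $(k+1)$-switch with hardness $qT$ and size $y$. Then there is a $k$-switch with*

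- *hardness $qT/3$;*
- *$i$-size at most $z_i+hy$, and $l$-size at most $q(z_l+y)$ for $l\ne i$;*
- *depth at most $\operatorname{depth}(X)+h\operatorname{depth}(Y)$.*

*Proof.* Take a complete binary tree with $q$ leaves. At each leaf, place a copy of $X$ with exits $b_1,\ldots,b_k$. At each internal node, place a copy of $Y$. Its $k+1$ exits are the entrances of its two children and the $k-1$ exits $b_l$ with $l\ne i$. The entrance of the root is the new entrance. The new seed consists of independent seeds for all copies and an independent uniform leaf $c^*$.

Under setting $j$, the copy of $X$ at $c^*$ has setting $j$, and all other copies of $X$ have setting $i$. Copies of $Y$ on the path to $c^*$ are set to the child on that path. Other copies of $Y$ are set to their left child. The new marks are those of all copies of $Y$, together with those of the copy of $X$ at $c^*$. Only marked gates can depend on $j$, and the depth bound is immediate.

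*Size.* Let $l\ne j$. If $l\ne i$, no copy is set to $b_l$. Take a route avoiding $b_l$ in every copy. Their union contains every entrance, so it is a route avoiding $b_l$, with at most $qz_l+(q-1)y$ states.

If $l=i$, use only the path to $c^*$. In each of its $h$ copies of $Y$, take a route avoiding the child off the path. These copies do not have $b_i$ as an exit. At $c^*$, take a route avoiding $b_i$, which exists since $j\ne i$. The union is a route avoiding $b_i$, with at most $z_i+hy$ states.

*Hardness.* Define the *reference network* using the same seeds for the copies, with every $X$ set to $i$ and every $Y$ set to its left child. It is independent of $c^*$ and agrees with the real network at all unmarked states.

Run a reader on the reference network until it halts or reads a mark of some $Y$. Say that a copy of $X$ is *hit* when one of its own marks is read, whether or not the copy is at $c^*$. Let $N$ be the number of copies hit. Let $\tau_n$ be the number of reads when the $n$th copy is first hit, or the length of the whole run if $n>N$.

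The real stopped run makes the same reads, but ends early if the copy at $c^*$ is hit. Let $\kappa$ be its expected length. Since $c^*$ is uniform and independent of the reference run, the real run ends at a mark of $X$ with probability $\mathbb EN/q$, and

$$\kappa=\frac1q\sum_{n=1}^q\mathbb E\tau_n\ \ge\ \frac Tq\sum_{n=1}^q\mathbb E\min(N,n)\ \ge\ \frac T2\,\mathbb EN.$$

The first inequality is Lemma 2 for the reference run stopped at $\tau_n$. The second uses $\min(N,n)\ge Nn/q$. So the real run ends at a mark of $X$ with probability at most $2\kappa/(qT)$.

Next, condition on $c^*$ and apply Lemma 2 to the copies of $Y$ in the real run. Averaging over $c^*$ shows that the run ends at a mark of $Y$ with probability at most $\kappa/(qT)$. The two probabilities sum to at most $3\kappa/(qT)$. $\square$

**Lemma 4 (Small hard switches).** *Fix $2\le k\le r+1$ and $\varepsilon>0$. For every $T\ge2$, there is a $k$-switch with hardness $T$, size $O(T^{\theta+\varepsilon})$ and depth $O(\log^{r+1-k}T)$.*

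*Proof.* We use downward induction on $k$. For $k=r+1$, take one unmarked state with gate $(b_1,\ldots,b_{r+1})$. It has size one, depth one and every hardness.

Let $k\le r$ and $\theta'=\theta+\varepsilon/2$. Choose a power of two $q\ge4$ such that

$$\theta'\,\frac{\log q}{\log(q/3)}\le\theta+\varepsilon.$$

Start from the *trivial switch*, a single marked state with gate $(b_j,\ldots,b_j)$ under setting $j$. Its size and hardness are one.

In cycle $n=1,2,\ldots$, apply Lemma 3 successively with $i=1,\ldots,k$, each time taking the current switch as $X$. For $Y$, use a $(k+1)$-switch of hardness $q^{kn}$ and size $y_n=O(q^{kn\theta'})$, supplied by the induction hypothesis. After $t$ applications the hardness is $(q/3)^t$. Application $t\le kn$ requires $Y$ to have hardness $q(q/3)^{t-1}\le q^{kn}$, so this choice suffices.

Let $Z_n$ be the size after $n$ cycles. Within a cycle, each $l$-size is multiplied by $q$ in only $k-1$ of the $k$ applications, and each application adds at most $qy_n$. Therefore

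$$Z_n\le q^{k-1}Z_{n-1}+kq^ky_n.$$

Because $k\le r$, we have $k-1\le k\theta<k\theta'$. Summing a geometric series gives $Z_n=O(q^{kn\theta'})$.

Take the least $n$ with $(q/3)^{kn}\ge T$. Then $q^{kn}=O(T^{\log q/\log(q/3)})$, so the size is $O(T^{\theta+\varepsilon})$. There are $O(\log T)$ applications, and each adds depth $O(\log^{r-k}T)$. $\square$

#### Proof of Theorem 2

Let $T=2^D$. Take a complete binary tree of depth $D$ whose leaves are $T$ distinct final states. At each internal node, place an independent $2$-switch of hardness $T$ from Lemma 4, with its exits leading to the two children. The root entrance is $s_0$.

The correct output is a uniformly random leaf $y$. Set the switches on the path to $y$ toward $y$, and all others to the left. Let $V$ consist of $y$ and, for each switch on that path, a smallest route avoiding its off-path exit. Define the rank of a valid state as the length of the longest directed path from it to a final state. Every valid nonfinal state then has at least $r$ sound entries, so Assumption 1 holds. Moreover,

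$$|V|=O(T^{\theta+\varepsilon}\log T),\qquad L=O(\log^rT).$$

Consider an orchestrator limited to $t$ calls. Run it with the same seeds, all switches set to the left, and a verifier that always rejects. This reference run is independent of $y$. By Lemma 2, it reads a mark with probability at most $t/T$. It submits or returns $y$ with probability at most $(t+1)/T$. If neither event occurs, the real run is identical to it and fails. The success probability is therefore at most $(2t+1)/T$, so success probability $2/3$ requires $t=\Omega(T)$.

Given $S$, we can meet $|V|\le S$ with a power of two $T=\Theta(S^{1/(\theta+2\varepsilon)})$. Since $1/\theta=r/(r-1)$, a small enough $\varepsilon$ proves the main claim.

For $r=2$, apply Lemma 3 just twice to the trivial $2$-switch, with $i=1$ and then $i=2$. Take $Y$ to be the single unmarked gate and $q$ a power of two in $[3\sqrt T,6\sqrt T)$. The result has hardness $q^2/9\ge T$, size $O(q\log q)$ and depth $O(\log q)$. Using it above gives $|V|=O(\sqrt T\log^2T)$, so we may take $T=\Omega(S^2/\log^4S)$. $\square$

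### A.3 Local Evidence and Overlap Numbers

#### Proof of Theorem 3

If $r=\infty$, each family has an index common to all its members, because it is finite. At a valid state this index gives a sound successor. Following it reaches a correct output within $L$ inspections.

If $2\le r<\infty$, run overlap search with the plausible sets returned by the inspections. The proof of Lemma 1 is unchanged, and (1) holds by definition. The rest of the proof of Theorem 1 then gives $O(S^{r/(r-1)})$ calls.

For the lower bounds, let $r<\infty$. Choose $\mathcal F\in\mathcal E$ with members $F_1,\ldots,F_{r+1}$ whose intersection is empty. For each index $a\in[m]$, choose $g(a)\in[r+1]$ with $a\notin F_{g(a)}$. Given a state with gate $(u_1,\ldots,u_{r+1})$, let its inspection return $\mathcal F$ and the successors $c_a=u_{g(a)}$.

If all entries except possibly $u_l$ are sound, then $F_l$ indexes only sound successors, since $a\in F_l$ implies $g(a)\ne l$. So any system of gates with at least $r$ sound entries at each valid nonfinal state is legal for $\mathcal E$. An inspection can be simulated by one read.

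For $r\ge2$, the proof of Theorem 2 now applies. For $r=1$, use a binary tree of depth $L$ whose valid states form the path to a uniformly random correct leaf. The gates do not depend on that leaf, so $t$ calls succeed with probability at most $(t+1)2^{-L}$. $\square$

### A.4 Running Time

#### Proof of Theorem 4

Treat a final state as always proposing itself, and use fresh samples at every step. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following holds for all $t<L$: every $s\in V_t$ queried at step $t$ has more than half of its $m$ samples in $V_{t+1}$. Assume this event.

Call a family *intersecting* if any two members, possibly equal, meet. We maintain an intersecting family $\mathcal G_t$ of sets of at most $w$ states, one of which is contained in $V_t$. Start with $\mathcal G_0=\{\{s_0\}\}$.

**Advance.** Draw $m$ samples at each state that occurs in $\mathcal G_t$. Form the family of all sets $Y$ of at most $w$ returned states for which there is an $X\in\mathcal G_t$ such that every $s\in X$ has more than half of its samples in $Y$.

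This family is intersecting: any two sets $X$ share a state, and two majorities of that state's samples overlap. It also contains the set of returned states that lie in $V_{t+1}$.

**Prune.** Repeatedly delete a state from all members of the family, as long as the family remains intersecting. Call the result $\mathcal G_{t+1}$. The invariant is preserved.

We bound the number $n$ of remaining states. Each remaining state $z$ has members $X_z,Y_z\in\mathcal G_{t+1}$ with $X_z\cap Y_z=\{z\}$, since it cannot be deleted. Color the states red or blue independently and uniformly. Let $E_z$ be the event that $X_z$ is red and $Y_z\setminus\{z\}$ is blue. Then $\mathbb P(E_z)\ge2^{1-2w}$.

If $E_z$ and $E_{z'}$ both hold, the nonempty set $X_z\cap Y_{z'}$ is red and must equal $\{z'\}$. Hence $z'\in X_z$, so at most $w$ of the events hold at once. Taking expectations gives $n\le w2^{2w-1}$.

**Output.** Ranks decrease along sound steps from nonfinal states, so $V_L$ contains only valid final states. Every member of $\mathcal G_L$ meets the member contained in $V_L$. In the verified mode, test the at most $w$ final states of any member. In the unverified mode, the member contained in $V_L$ is $\{y\}$, where $y$ is the valid output. Every singleton member equals $\{y\}$, so return the element of any one.

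Each step makes at most $mw2^{2w-1}$ calls and considers $(m4^w)^{O(w)}$ sets. Advancing and pruning take time polynomial in that number. $\square$

#### Proof of Theorem 5

Inspect states as in Theorem 1 with $r=2$, so that $m=O(\log S)$, and assume event (1). We work in the directed graph of sampled transitions. A *leaf* is a seen state that has not been inspected. By irreversibility, every state that can reach a valid state is valid.

For a set $K$ of leaves, compute $\mathrm{cl}(K)$ by starting from $K$ and repeatedly adding any inspected state with more than half of its samples already in the set. Then

$$s_0\in\mathrm{cl}(K)\quad\Longrightarrow\quad K\cap V\ne\emptyset.\tag{2}$$

Indeed, a valid inspected state cannot be added before one of its valid successors, because two majorities overlap. So the first valid state in the closure belongs to $K$.

**Finding a small set $K$.** Let $J=\lfloor\log_2S\rfloor+1$. For $j=0,\ldots,J$ we compute, for some seen states $u$, a set of leaves $K_j(u)$ with $u\in\mathrm{cl}(K_j(u))$. No $K_0(u)$ is defined.

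To compute $K_j(u)$, try every set $Y$ of at most $J$ leaves. Let $U$ be the set of states that can reach $Y$, including $Y$ itself, and skip $Y$ if $|U|>S$. Let $K$ be the union of $Y$ and all defined sets $K_{j-1}(c)$, where $c$ ranges over sampled successors of states in $U$. If $u\in\mathrm{cl}(K)$ for some $Y$, let $K_j(u)$ be one such $K$. By induction, $|K_j(u)|\le(2Sm)^j$.

For a seen valid state $u$, let $\lambda(u)$ be the number of valid leaves reachable from it. Following sound samples shows that $\lambda(u)\ge1$. We claim that $K_j(u)$ is defined whenever $\lambda(u)<2^j$. This is vacuous for $j=0$.

For $j\ge1$, call a valid state $v$ reachable from $u$ *heavy* if $\lambda(v)\ge\lambda(u)/2$. In particular, $u$ is heavy. Draw $J$ independent uniform valid leaves reachable from $u$. A given heavy state reaches none of them with probability at most $2^{-J}<1/S$. Hence there is a set $Y$ of at most $J$ valid leaves that every heavy state can reach. For this $Y$ we have $U\subseteq V$, so $Y$ is not skipped.

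We show by induction on rank that every $v\in U$ reachable from $u$ lies in $\mathrm{cl}(K)$. If $v$ is a leaf, then $v\in Y\subseteq K$. Otherwise, let $c$ be a sound sampled successor of $v$.

- If $c\in U$, then $c\in\mathrm{cl}(K)$ by the induction on rank.
- If $c\notin U$, then $c$ is not heavy, so $\lambda(c)<2^{j-1}$. Thus $K_{j-1}(c)$ is defined and contained in $K$, and again $c\in\mathrm{cl}(K)$.

More than half of the samples of $v$ are sound, so $v\in\mathrm{cl}(K)$. Taking $v=u$ proves the claim.

**The protocol.** Since $\lambda(s_0)\le S<2^J$, the set $K_J(s_0)$ is defined. By (2), it contains a valid leaf. Verify its final states, inspect its open states, and repeat for at most $S$ rounds. Every round either finds a correct output or inspects a new valid nonfinal state. There are fewer than $S$ such states, so some round succeeds.

The numbers of calls and of seen states are at most $n=O(Sm(2Sm)^J)=\exp(O(\log^2S))$. All remaining computation takes $n^{O(J)}=\exp(O(\log^3S))$ operations. $\square$
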